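\documentclass[runningheads]{llncs}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[shortlabels]{enumitem}

\newcommand{\M}{\mathcal{M}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\G}{\mathfrak{G}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\Prob}{\mathsf{Pr}}
\newcommand{\sat}{\mathsf{sat}}
\newcommand{\Inf}{\mathsf{inf}}
\newcommand{\Distr}{\mathrm{Distr}}
\newcommand{\cl}[1]{[\![#1]\!]}
\newcommand{\cmp}{\mathrel{\triangleright}}
\newcommand{\bP}{\mathbf{P}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bT}{\mathbf{T}}
\newcommand{\bTc}{\bar{\mathbf{T}}}
\newcommand{\bp}{\mathbf{p}}
\newcommand{\bu}{\mathbf{u}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\zero}{\mathbf{0}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\bmu}{\boldsymbol{\mu}}
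\newcommand{\bdel}{\boldsymbol{\delta}}

\begin{document}
\title{Certificates for Multi-objective Rabin and Streett Queries in Finite
MDPs: A Short Proof of Soundness and Completeness}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{A Short Proof of Soundness and Completeness}
\institute{}
\maketitle

\begin{abstract}
Certificates allow the answer of a probabilistic model checker to be validated
without trusting the tool. Baier, Chau, Drobitko, Jantsch and Kl\"uppelholz
introduced sound and complete certificates for existential conjunctive Rabin
queries and universal disjunctive Streett queries in finite Markov decision
processes. Their proof is assembled from earlier theorems on maximal end
components, quotients and multi-objective reachability. We give a short direct
proof of their theorem that needs none of these. It covers arbitrary schedulers
and both strict and non-strict thresholds, with the necessary convention that a
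non-strict universal certificate has a nonzero weight vector. Soundness comes
from two elementary inequalities. The same two inequalities give completeness,
because the two kinds of certificates solve dual linear programs. Apart from
elementary probability, the only result used without proof is linear
programming duality.
\keywords{Certificates \and Markov decision processes \and Linear programming}
\end{abstract}

\section{Introduction}
Probabilistic model checking decides whether a stochastic system, typically a
Markov decision process (MDP), meets a quantitative
specification~\cite{BK08}. Specifications often have several goals that compete
with each other. A \emph{multi-objective query} therefore asks whether a single
scheduler attains given probabilities for several $\omega$-regular properties
at once~\cite{EKVY08}. Tools that answer such queries are complex, and one would
like each answer to come with a \emph{certificate} that a small, separate
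program can check~\cite{MMNS11}.

Baier, Chau, Drobitko, Jantsch and Kl\"uppelholz~\cite{BCDJK25} designed such
certificates for finite MDPs. Their main theorem~\cite[Theorem~2]{BCDJK25} says
that an existential Rabin query, or a universal Streett query, holds if and only
if it has a certificate. Confidence in a checked certificate ultimately rests on
this theorem, so it is worth having a proof that is easy to audit.

The existing proof follows the model checking algorithm and imports a theorem
for each stage. The certificate for the maximal end components (MECs) is
justified by a characterization of the MEC decomposition~\cite{Jan22} and by
certificates for qualitative reachability~\cite{CQSWWZ25}. The query is then
reduced to a reachability query in the MEC quotient~\cite{FKNPQ11,RRS15}.
Finally, the reachability query is characterized by linear
inequalities~\cite{BCK24}, which relies on the correspondence between schedulers
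and flows~\cite[Theorem~3.2]{EKVY08} and on Farkas' lemma.

This work proves the theorem directly. The quotient serves only as a list of
linear constraints, and all probabilities are computed in the original MDP. We
never turn a scheduler into a flow. Thus we need no expected visiting times, no
argument that they are finite, no matrix inverses and no sufficiency of
memoryless schedulers. The results of~\cite{BCDJK25} on witnessing subsystems
are not considered here. The appendix contains complete proofs.

\medskip
\noindent\textbf{Contributions.}
\begin{itemize}
\item We obtain the MEC certificate, including its ranking, by repeatedly
removing a bottom strongly connected component (Section~\ref{sec:ec}).
\item We prove soundness by two inequalities, each of which compares a
certificate directly with the probabilities of the Rabin or Streett properties.
Completeness, for both query types and both kinds of thresholds, then follows
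from one pair of dual linear programs (Section~\ref{sec:queries}).
\item The proof shows that each type of certificate needs only one half of the
MEC certificate (Corollary~\ref{cor:half}).
\end{itemize}

\noindent\textbf{Related work.}
\emph{The certificates} and the theorem are due to~\cite{BCDJK25}, and we know
of no other proof of it. The certificates for strong connectivity come
from~\cite{Jan22}, the rankings from~\cite{CQSWWZ25}, and the linear
inequalities from~\cite{EKVY08,FJB20,BCK24}. Duality already appears
in~\cite{BCK24}, where Farkas' lemma derives the universal certificates for
reachability from a previously established characterization of the existential
ones. Here duality also replaces the completeness half of that characterization.

\emph{Schedulers from flows} are classically obtained by normalizing the
flow~\cite{Put94,EKVY08}; see~\cite{DG19} for results of this type under the
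total reward criterion. We normalize in the same way. To analyse the scheduler,
we multiply the flow constraints by its own value vector. This is the
computation behind weak duality and behind the performance difference identity
for discounted MDPs~\cite{KL02}. In~\cite{BCK24}, schedulers are transferred
from the quotient by solving linear equations for the exit probabilities of each
MEC. Our scheduler draws the exit first and then walks to it, which is easier to
analyse but takes more memory.

\emph{End components} and their role as limits of paths go back
to~\cite{dA97}. Removing bottom components, together with their attractors, is a
known way to compute MECs~\cite{CH14,CDHS19}. We observe that the order of
removal is already the ranking that the certificate requires.

\emph{Martingale arguments} such as the one in Lemma~\ref{lem:potential} are
standard. See~\cite{AGIR26} for recent supermartingale certificates for a single
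$\omega$-regular property of a Markov chain with a possibly infinite state
space.

\section{Preliminaries}
\noindent\textbf{Notation.}
Let $[k]=\{1,\dots,k\}$ with $k\ge1$, and let $\Distr(X)$ be the set of
probability distributions on a finite set $X$. The all-ones vector is $\one$.
Vectors are compared componentwise. Throughout, $\cmp$ is one of $\ge$ and $>$.

\medskip
\noindent\textbf{Markov decision process.}
We fix an MDP $\M=(S,Act,\bar s,\bP)$ with finite sets of states and actions and
initial state $\bar s$. Every state has an enabled action. A \emph{pair} $(s,a)$
consists of a state and an action enabled in it. It has a distribution
$\bP(s,a,\cdot)$ on $S$, whose support is its set of \emph{successors}. A
\emph{scheduler} $\G$ assigns to each finite path a distribution on the actions
enabled in its last state. It induces a probability measure $\Prob^\G$ on
infinite paths from $\bar s$. We write $\Inf(\pi)$ for the set of states that a
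path $\pi$ visits infinitely often.

For $U\subseteq S$, the \emph{sub-MDP} $\M[U]$ has states $U$ and the pairs
$(s,a)$ with $s\in U$ and $\bP(s,a,U)=1$. Some of its states may have no action.
Its \emph{graph} has an edge from $s$ to every successor of such a pair $(s,a)$.
A nonempty set $U$ is \emph{connected} if this graph is strongly connected, so
singletons are always connected. It is \emph{trivial} if it is a singleton and
$\M[U]$ has no pair. An \emph{end component} (EC) is a connected non-trivial
set; that is, we identify ECs with their state sets. Every superset of an EC is
non-trivial. The \emph{random walk} in an EC $C$ chooses uniformly among the
actions of $\M[C]$ at the current state. The following facts are well
known~\cite{dA97}, and we include their proof.

\begin{lemma}\label{lem:limit}
\begin{enumerate}[1)]
\item Under every scheduler, $\Inf(\pi)$ is almost surely an EC.
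\item From every state of an EC $C$, the random walk in $C$ almost surely has
$\Inf(\pi)=C$.
\end{enumerate}
\end{lemma}

\noindent\textbf{Multi-objective query.}
We fix \emph{Rabin properties}
$\varphi_i=\bigvee_{(F,E)\in R_i}(\square\lozenge F\land\lozenge\square E)$ for
$i\in[k]$, where $R_i\subseteq 2^S\times2^S$. Their complements $\bar\varphi_i$
are \emph{Streett properties}. For $C\subseteq S$ let
\[
\sat(C)=\{i\in[k]\mid C\cap F\neq\emptyset\text{ and }C\subseteq E
\text{ for some }(F,E)\in R_i\}.
\]
Then $\pi$ satisfies $\varphi_i$ iff $i\in\sat(\Inf(\pi))$. Given thresholds
$\blam\in[0,1]^k$, the $(\exists,\land)$-query $\Psi$ and the
$(\forall,\lor)$-query $\Phi$ have the semantics
\begin{align*}
\M\models\Psi&\iff\exists\G\ \forall i\in[k]\colon\
\Prob^\G(\varphi_i)\cmp\lambda_i,\\
\M\models\Phi&\iff\forall\G\ \exists i\in[k]\colon\
\Prob^\G(\bar\varphi_i)\cmp\lambda_i.
\end{align*}
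As in~\cite{BCDJK25}, general $\omega$-regular queries are brought into this
form by taking the product with deterministic automata.

\medskip
\noindent\textbf{Linear programming duality.}
We use the duality theorem in the following form~\cite[Chapter~6]{MG07}.
Consider maximizing $\mathbf c^\top\mathbf w$ subject to
$\mathbf B\mathbf w\le\mathbf b$ and $w_j\ge0$ for $j\in J$. The dual program
minimizes $\mathbf b^\top\mathbf v$ subject to $\mathbf v\ge\zero$ and
$\mathbf B^\top\mathbf v\ge\mathbf c$, with equality in the coordinates
$j\notin J$. If both programs are feasible, then both have optimal solutions,
and their optimal values agree.

\section{Overview}
A certificate has a combinatorial part and a numerical part. The combinatorial
part describes a partition $\D$ of $S$ and a set
$\I\subseteq\D\times2^{[k]}$. We write $\cl{s}$ for the class of $s$. The intended
meaning of $(D,I)\in\I$ is that $(D,I)$ is \emph{realizable}, that is,
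$I\subseteq\sat(C)$ for some EC $C\subseteq D$.

The numerical part refers to the quotient $\M^\I_{/\D}$ of~\cite{BCDJK25}. Its
states are the classes and absorbing states $\bot_I$ for $I\subseteq[k]$. We call
its state-action pairs at a class $D$ the \emph{moves} of $D$. A \emph{leaving
move} is a pair $(s,a)$ with $s\in D$ and $\bP(s,a,D)<1$. It leads to the class
$D'$ with probability $\bP(s,a,D')$. A \emph{stop move} is an element
$(D,I)\in\I$, and it leads to $\bot_I$. We need only the matrices of the
quotient.

\begin{definition}[Quotient matrices]\label{def:matrices}
The matrices $\bA$, $\bT$ and $\bTc$ have one row per move. The columns of $\bA$
are indexed by $\D$, and those of $\bT$ and $\bTc$ by $[k]$. For $\bx\in\R^\D$,
$\bz\in\R^k$ and a move $e$ of $D$, they act as follows.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{c|c|c|c}
e & (\bA\bx)(e) & (\bT\bz)(e) & (\bTc\bz)(e)\\ \hline
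(s,a) & \ \bx(D)-\sum_{D'\in\D}\bP(s,a,D')\,\bx(D')\ & 0 & 0\\
(D,I)\ & \bx(D) & \ \sum_{i\in I}\bz(i)\ & \ \sum_{i\notin I}\bz(i)
\end{array}
\]
The vector $\bdel\in\R^\D$ is $1$ at $\cl{\bar s}$ and $0$ elsewhere.
\end{definition}
Thus $\bA$ is the system matrix of~\cite{BCDJK25}, and $\bT$ and $\bTc$ are the
target matrices for the sets $\{\bot_I\mid i\in I\}$ and
$\{\bot_I\mid i\notin I\}$. The proof has three steps.

\smallskip
\noindent\textbf{Step 1}: Some partition has connected classes and a ranking. A
ranking confines each EC to one class. These two facts also settle the
certificates for non-realizability (Section~\ref{sec:ec}).

\smallskip
\noindent\textbf{Step 2}: A vector $\by\ge\zero$ with $\bA^\top\by\le\bdel$ gives
lower bounds on the probabilities of the $\varphi_i$ under one scheduler.
Vectors with $\bA\bx\le\bTc\bz$ give a lower bound on a weighted sum of the
probabilities of the $\bar\varphi_i$ under all schedulers. This is soundness
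(Lemmas~\ref{lem:flow} and~\ref{lem:potential}).

\smallskip
\noindent\textbf{Step 3}: By duality, the two bounds can be made to meet
(Lemma~\ref{lem:duality}). The soundness of each kind of certificate then
yields the completeness of the other.

\section{Certificates for End Components}\label{sec:ec}
We begin with the certificates for connectivity and for the MEC decomposition,
as defined in~\cite{Jan22,BCDJK25}.

\begin{definition}[EC and MEC certificate]\label{def:mec}
An \emph{EC certificate} for $D\subseteq S$ consists of
$\mathtt f,\mathtt b\in\N^D$ such that exactly one state $s^*$ has
$\mathtt f(s^*)=\mathtt b(s^*)=0$, and every other state has, in the graph of
$\M[D]$, a successor with smaller $\mathtt f$ and a predecessor with smaller
$\mathtt b$.

A \emph{ranking} for a partition $\D$ of $U\subseteq S$ is a vector
$\mathtt r\in\N^\D$ such that every pair $(s,a)$ of $\M[U]$ with
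$\bP(s,a,\cl{s})<1$ has a successor $s'$ with
$\mathtt r(\cl{s'})<\mathtt r(\cl{s})$. An \emph{MEC certificate} for $\M[U]$ and
$\D$ consists of a ranking and an EC certificate for each class.
\end{definition}

\begin{lemma}\label{lem:graph}
Let $U\subseteq S$.
\begin{enumerate}[1)]
\item The set $U$ has an EC certificate iff it is connected.
\item There is an MEC certificate for $\M[U]$ and some partition of $U$.
\item If a partition of $U$ has a ranking, then every EC $C\subseteq U$ is
contained in one of its classes.
\end{enumerate}
\end{lemma}
For 2), we remove bottom strongly connected components one at a time and rank
them in the order of removal. For 3), we look at the class of least rank that
meets $C$.

\begin{example}
Let $S=\{s,u,v\}$. The only action of $s$ leads to $u$ and $v$ with probability
$1/2$ each. State $u$ can loop or return to $s$, and $v$ is absorbing. First
$\{v\}$ is removed. The action of $s$ does not belong to $\M[\{s,u\}]$, so $\{s\}$
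is removed next, and $\{u\}$ last. The ranks are $0$, $1$ and $2$. The two pairs
that leave their class have the lower-ranked successors $v$ and $s$.
\end{example}

An EC certificate for a suitable $C\subseteq D$ shows that $(D,I)$ is
realizable. The next certificate of~\cite{BCDJK25} shows the opposite.

\begin{definition}[Absence certificate]
Let $D\subseteq S$ and $I\subseteq[k]$. For each choice of Rabin pairs
$(F_i,E_i)\in R_i$, $i\in I$, an \emph{absence certificate} for $(D,I)$ contains
an MEC certificate for $\M[D\cap\bigcap_{i\in I}E_i]$ in which every class is
trivial or disjoint from $F_i$ for some $i\in I$.
\end{definition}

\begin{lemma}\label{lem:absence}
An absence certificate for $(D,I)$ exists iff $(D,I)$ is not realizable.
\end{lemma}

\section{Certificates for Rabin and Streett Queries}\label{sec:queries}
In the next three lemmas, $\D$ is a partition of $S$, the set $\I$ is a subset of
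$\D\times2^{[k]}$, and the matrices are those of Definition~\ref{def:matrices}.

\begin{lemma}[Bound for one scheduler]\label{lem:flow}
Suppose all classes are connected and all elements of $\I$ are realizable. If
$\by\ge\zero$ and $\bA^\top\by\le\bdel$, then there is a scheduler $\G$ with
\[
(\bT^\top\by)(i)\le\Prob^\G(\varphi_i)\qquad\text{for all }i\in[k].
\]
\end{lemma}
The scheduler draws a move of the current class with probability proportional to
$\by$ and carries it out by a random walk. If $\bp$ lists its probabilities of
satisfying $\varphi_i$ from the various classes, the proof is the chain
$(\bT^\top\by)(i)\le\by^\top\bA\bp\le\bdel^\top\bp$. We do not have to determine
how often a move is drawn, or whether a stop move is ever drawn.

\begin{lemma}[Bound for all schedulers]\label{lem:potential}
Suppose $\D$ has a ranking and $\I$ contains all realizable elements of
$\D\times2^{[k]}$. If $\bA\bx\le\bTc\bz$, then every scheduler $\G$ satisfies
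\[
\bx(\cl{\bar s})\le\sum\nolimits_{i\in[k]}\bz(i)\,\Prob^\G(\bar\varphi_i).
\]
\end{lemma}
Along a path, $\bx$ does not decrease in expectation. Its limit is at most the
total weight of the Rabin properties that the path violates.

\begin{lemma}[The bounds meet]\label{lem:duality}
For every $\bmu\in\R^k$ there are $t\in\R$, $\by\ge\zero$, $\bx\in\R^\D$ and
$\bz\in\Distr([k])$ such that
\begin{align*}
\bA^\top\by&\le\bdel, & \bT^\top\by&\ge\bmu+t\one,\\
\bA\bx&\le\bTc\bz, & \bx(\cl{\bar s})&=(\one-\bmu)^\top\bz-t.
\end{align*}
\end{lemma}
The number $t$ is the largest margin by which $\bT^\top\by$ can exceed $\bmu$ in
all coordinates. Its sign decides which of the following certificates
of~\cite{BCDJK25} exists.

\begin{definition}[$(\exists,\land)$-certificate]\label{def:exists}
A \emph{$(\exists,\land)$-certificate} for $\Psi$ consists of a partition $\D$ of
$S$, a set $\I\subseteq\D\times2^{[k]}$ and
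\begin{enumerate}[1)]
\item an MEC certificate for $\M$ and $\D$,
\item for each $(D,I)\in\I$, an EC certificate for a non-trivial set
$C\subseteq D$ with $I\subseteq\sat(C)$,
\item a vector $\by\ge\zero$ with $\bA^\top\by\le\bdel$ and
$\bT^\top\by\cmp\blam$.
\end{enumerate}
\end{definition}

\begin{definition}[$(\forall,\lor)$-certificate]\label{def:forall}
A \emph{$(\forall,\lor)$-certificate} for $\Phi$ consists of a partition $\D$ of
$S$, a set $\I\subseteq\D\times2^{[k]}$ and
\begin{enumerate}[1)]
\item an MEC certificate for $\M$ and $\D$,
\item an absence certificate for each $(D,I)\in(\D\times2^{[k]})\setminus\I$ with
$D$ non-trivial,
\item vectors $\bx\in\R^\D$ and $\bz\in\R^k_{\ge0}$ with $\bA\bx\le\bTc\bz$ and
$\bx(\cl{\bar s})\cmp\blam^\top\bz$, where $\bz\neq\zero$ if $\cmp$ is $\ge$.
\end{enumerate}
\end{definition}

\begin{remark}
We have corrected two misprints in the arXiv version of~\cite{BCDJK25}. First,
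it omits the condition $\bz\neq\zero$, which is present
in~\cite[Lemma~3]{BCK24}, the source of these inequalities. Without it,
$\bx=\zero$ and $\bz=\zero$ would satisfy 3) for every non-strict query. Second,
the action in the predecessor condition of an EC certificate must be one of the
predecessor, not of the state itself.
\end{remark}

\begin{theorem}[Soundness and completeness {\cite[Theorem~2]{BCDJK25}}]
\label{thm:main}
For every finite MDP $\M$, all Rabin properties $\varphi_1,\dots,\varphi_k$, all
$\blam\in[0,1]^k$ and ${\cmp}\in\{\ge,>\}$:
\begin{enumerate}[1)]
\item $\M\models\Psi$ iff $\Psi$ has a $(\exists,\land)$-certificate.
\item $\M\models\Phi$ iff $\Phi$ has a $(\forall,\lor)$-certificate.
\end{enumerate}
\end{theorem}

Lemma~\ref{lem:flow} does not use a ranking, and Lemma~\ref{lem:potential} does
not use that the classes are connected. A checker therefore has less to verify
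than the definitions ask for.

\begin{corollary}\label{cor:half}
Theorem~\ref{thm:main} remains true if the ranking is deleted from
Definition~\ref{def:exists} and all EC certificates, including those inside
absence certificates, are deleted from Definition~\ref{def:forall}.
\end{corollary}

\section{Conclusion}
We have reproved that the certificates of~\cite{BCDJK25} for existential Rabin
and universal Streett queries in finite MDPs are sound and complete. Soundness
needs only elementary facts about graphs and probability. Completeness needs
linear programming duality in addition. The small number of dependencies should
make the argument a convenient basis for a formally verified checker, as already
exists for single-objective reachability~\cite{CQSWWZ25}.

\appendix
\section{General Definitions and Concepts}
\noindent\textbf{Schedulers with private memory.}
A randomized procedure that chooses enabled actions may remember its own random
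choices. It still defines a scheduler, as in Kuhn's theorem~\cite{Kuh53}: let
$\G(\pi)(a)$ be the conditional probability that the procedure plays $a$ after
the finite path $\pi$, and choose $\G(\pi)$ arbitrarily if $\pi$ has probability
zero. By induction on the length, $\G$ and the procedure give every finite path
the same probability.

\begin{proof}[of Lemma~\ref{lem:limit}]
1) Fix $n$, a pair $(s,a)$ and a successor $s'$. The probability that $(s,a)$ is
played at least $m$ times after step $n$, and that none of the first $m$ of
these plays leads to $s'$, is at most $(1-\bP(s,a,s'))^m$. This tends to $0$ as
$m\to\infty$. So almost surely, every pair played infinitely often has all its
successors in $C=\Inf(\pi)$, and is therefore a pair of $\M[C]$. From some point
on, $\pi$ plays only such pairs. It then follows edges of $\M[C]$ and visits each
state of $C$ infinitely often. Hence $C$ is connected and non-trivial.

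2) Every state of an EC $C$ has an action in $\M[C]$. The random walk is a finite
irreducible Markov chain on $C$, so almost surely it visits every state
infinitely often. \qed
\end{proof}

\section{Supplementary Material for Section~\ref{sec:ec}}
\begin{proof}[of Lemma~\ref{lem:graph}]
1) Given a certificate, follow decreasing values of $\mathtt f$ forwards and of
$\mathtt b$ backwards. Every state then reaches $s^*$ and is reached from $s^*$.
Conversely, if $U$ is connected, pick $s^*\in U$ and let $\mathtt f$ and
$\mathtt b$ be the distances to and from $s^*$.

2) Let $U_0=U$. As long as $U_j\neq\emptyset$, let $D_j$ be a strongly connected
component of the graph of $\M[U_j]$ that no edge leaves. It may be a single state
without edges. Put $\mathtt r(D_j)=j$ and $U_{j+1}=U_j\setminus D_j$. By the
choice of $D_j$, the sub-MDPs $\M[U_j]$ and $\M[D_j]$ have the same pairs at the
states of $D_j$. So $D_j$ is connected and has an EC certificate by 1).
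Moreover, a pair $(s,a)$ of $\M[U]$ with $s\in D_j$ and $\bP(s,a,D_j)<1$ is not a
pair of $\M[U_j]$. It therefore has a successor in
$U\setminus U_j=D_0\cup\dots\cup D_{j-1}$. Thus $\mathtt r$ is a ranking.

3) Among the classes that meet $C$, let $D$ have least rank. A pair $(s,a)$ of
$\M[C]$ with $s\in D$ has all its successors in $C$, so none of them has smaller
rank. By the definition of a ranking, $\bP(s,a,D)=1$. Hence no edge of $\M[C]$
leaves $C\cap D$. Since $C$ is connected, $C\subseteq D$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:absence}]
Suppose $C\subseteq D$ is an EC with $I\subseteq\sat(C)$. For $i\in I$ choose
$(F_i,E_i)\in R_i$ with $C\cap F_i\neq\emptyset$ and $C\subseteq E_i$. By
Lemma~\ref{lem:graph}(3), every partition of $D\cap\bigcap_{i\in I}E_i$ with a
ranking has a class containing $C$. This class is non-trivial and meets every
$F_i$. So there is no absence certificate.

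Suppose $(D,I)$ is not realizable. For each choice of Rabin pairs, take the MEC
certificate for $\M[D\cap\bigcap_{i\in I}E_i]$ from Lemma~\ref{lem:graph}(2). A
non-trivial class that meets every $F_i$ would be an EC $C\subseteq D$ with
$I\subseteq\sat(C)$. So these certificates form an absence certificate. \qed
\end{proof}

\section{Supplementary Material for Section~\ref{sec:queries}}
\subsection{The Two Bounds and Duality}
\begin{proof}[of Lemma~\ref{lem:flow}]
For each $(D,I)\in\I$, fix an EC $C_{D,I}\subseteq D$ with
$I\subseteq\sat(C_{D,I})$. Let $\by(D)$ be the sum of $\by(e)$ over the moves $e$
of $D$. The scheduler $\G$ plays in rounds. Consider a round that starts in a
state of class $D$. If $\by(D)=0$, the scheduler plays uniformly at random
forever. Otherwise it draws a move $e$ of $D$ with probability $\by(e)/\by(D)$.
\begin{itemize}
\item If $e=(s,a)$, it follows the random walk in $D$ until it is in $s$, plays
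$a$, and starts a new round.
\item If $e=(D,I)$, it follows the random walk in $D$ until it is in $C_{D,I}$,
and then follows the random walk in $C_{D,I}$ forever.
\end{itemize}
If $D$ is trivial, then $e=(s,a)$ with $D=\{s\}$, and no walk is needed. Otherwise
$D$ is an EC, and the walk in $D$ almost surely reaches its goal by
Lemma~\ref{lem:limit}(2).

Fix $i\in[k]$. Let $\bp(D)\ge0$ be the minimum, over the states of $D$, of the
probability of $\varphi_i$ when the first round starts in that state. Recall that
$\varphi_i$ does not depend on finite prefixes. So after drawing $e=(s,a)$, the
probability of $\varphi_i$ is at least $\sum_{D'}\bP(s,a,D')\,\bp(D')$. After
drawing $e=(D,I)$, it is $1$ if $i\in I$, by Lemma~\ref{lem:limit}(2), and so it
is at least $\bT(e,i)$. In both cases the lower bound equals
$\bp(D)-(\bA\bp)(e)+\bT(e,i)$. Averaging over the draw, at a state of $D$ that
attains the minimum, gives
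\[
\by(D)\,\bp(D)\ \ge\sum_{e\text{ move of }D}
\by(e)\,\bigl(\bp(D)-(\bA\bp)(e)+\bT(e,i)\bigr).
\]
If $\by(D)=0$, this also holds, as both sides vanish. Cancel $\by(D)\,\bp(D)$ and
sum over all classes. With $\bA^\top\by\le\bdel$ and $\bp\ge\zero$ we obtain
\[
(\bT^\top\by)(i)\ \le\ \by^\top\bA\bp\ \le\ \bdel^\top\bp\ =\
\bp(\cl{\bar s})\ \le\ \Prob^\G(\varphi_i).
\]
The scheduler $\G$ does not depend on $i$, so the claim follows. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:potential}]
Every pair $(s,a)$ of $\M$ satisfies
\[
\bx(\cl{s})\le\sum\nolimits_{s'\in S}\bP(s,a,s')\,\bx(\cl{s'}).
\]
For a leaving move, this is its row of $\bA\bx\le\bTc\bz$. For any other pair it
is an equality. Let $s_n$ be the $n$th state of the path and
$X_n=\bx(\cl{s_n})$. It follows that $\bx(\cl{\bar s})\le\mathbb E^\G[X_n]$ for
all $n$.

Almost surely, $C=\Inf(\pi)$ is an EC by Lemma~\ref{lem:limit}(1), and then it
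lies in a class $D$ by Lemma~\ref{lem:graph}(3). Thus $(D,\sat(C))$ is
realizable, and hence a stop move. By its row of $\bA\bx\le\bTc\bz$, for all
large $n$,
\[
X_n=\bx(D)\le\sum_{i\notin\sat(C)}\bz(i)
=\sum_{i\colon\pi\text{ satisfies }\bar\varphi_i}\bz(i).
\]
The $X_n$ are uniformly bounded. By bounded convergence,
$\bx(\cl{\bar s})\le\mathbb E^\G[\lim_n X_n]
\le\sum_i\bz(i)\,\Prob^\G(\bar\varphi_i)$. \qed
\end{proof}

\begin{proof}[of Lemma~\ref{lem:duality}]
For $\bz\in\Distr([k])$ we have
\begin{equation}\label{eq:complement}
\bT\bz+\bTc\bz=\bA\one,
\end{equation}
since both sides are $0$ on leaving moves and $1$ on stop moves. Consider the
dual pair of linear programs
\begin{align*}
&\max\ t &&\text{s.t.}\quad \bA^\top\by\le\bdel,\quad
t\one-\bT^\top\by\le-\bmu,\quad \by\ge\zero,\\
&\min\ \bdel^\top\bu-\bmu^\top\bz &&\text{s.t.}\quad \bA\bu\ge\bT\bz,\quad
\one^\top\bz=1,\quad \bu,\bz\ge\zero.
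\end{align*}
The first is feasible with $\by=\zero$ and $t=-\max_i\mu_i$.
By~\eqref{eq:complement}, the second is feasible with $\bu=\one$ and any
distribution $\bz$. So there are solutions with
$t=\bu(\cl{\bar s})-\bmu^\top\bz$. Put $\bx=\one-\bu$. Then
$\bA\bx\le\bA\one-\bT\bz=\bTc\bz$ by~\eqref{eq:complement}, and
$\bx(\cl{\bar s})=1-\bmu^\top\bz-t=(\one-\bmu)^\top\bz-t$. \qed
\end{proof}

\subsection{Soundness and Completeness}
\begin{proof}[of Theorem~\ref{thm:main}]
\emph{Soundness of 1).} By Lemma~\ref{lem:graph}(1), the classes of a
$(\exists,\land)$-certificate are connected and the elements of $\I$ are
realizable. Lemma~\ref{lem:flow} gives a scheduler with
$\Prob^\G(\varphi_i)\ge(\bT^\top\by)(i)\cmp\lambda_i$ for all $i$.

\smallskip
\noindent\emph{Soundness of 2).} If $(D,I)\in\D\times2^{[k]}$ is realizable, then
$D$ is non-trivial and, by Lemma~\ref{lem:absence}, $(D,I)$ has no absence
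certificate. So $(D,I)\in\I$, and Lemma~\ref{lem:potential} applies. For every
scheduler it gives
\[
\sum\nolimits_i\bz(i)\,\bigl(\Prob^\G(\bar\varphi_i)-\lambda_i\bigr)\cmp0.
\]
As $\bz\ge\zero$, and $\bz\neq\zero$ in the non-strict case, we have
$\Prob^\G(\bar\varphi_i)\cmp\lambda_i$ for some $i$.

\smallskip
\noindent\emph{Completeness.} Take $\D$ and its MEC certificate from
Lemma~\ref{lem:graph}(2) with $U=S$. Let $\I$ be the set of all realizable
elements of $\D\times2^{[k]}$. By Lemmas~\ref{lem:graph}(1)
and~\ref{lem:absence}, conditions 1) and 2) of both
Definitions~\ref{def:exists} and~\ref{def:forall} can be met. Also, both
Lemmas~\ref{lem:flow} and~\ref{lem:potential} apply. It remains to find the
vectors.
\begin{enumerate}[1)]
\item Let $\G$ be a scheduler that witnesses $\M\models\Psi$. Take
$t,\by,\bx,\bz$ from Lemma~\ref{lem:duality} with $\bmu=\blam$.
Lemma~\ref{lem:potential} gives
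$(\one-\blam)^\top\bz-t\le\sum_i\bz(i)\,(1-\Prob^\G(\varphi_i))$. Since $\bz$ is
a distribution,
\[
t\ \ge\ \sum\nolimits_i\bz(i)\,\bigl(\Prob^\G(\varphi_i)-\lambda_i\bigr)\ \cmp\ 0.
\]
Hence $\bT^\top\by\ge\blam+t\one\cmp\blam$, and $\by$ completes the certificate.
\item Let $\M\models\Phi$. Take $t,\by,\bx,\bz$ from Lemma~\ref{lem:duality} with
$\bmu=\one-\blam$. Lemma~\ref{lem:flow} gives a scheduler with
$\Prob^\G(\bar\varphi_i)\le\lambda_i-t$ for all $i$. Since $\M\models\Phi$, it
also has $\Prob^\G(\bar\varphi_i)\cmp\lambda_i$ for some $i$, so $-t\cmp0$. Hence
$\bx(\cl{\bar s})=\blam^\top\bz-t\cmp\blam^\top\bz$. As $\bz\neq\zero$, the
vectors $\bx$ and $\bz$ complete the certificate. \qed
\end{enumerate}
\end{proof}

\begin{proof}[of Corollary~\ref{cor:half}]
Deleting requirements preserves completeness. The soundness proof of 1) uses no
ranking. The soundness proof of 2) uses Lemma~\ref{lem:potential} and the first
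half of the proof of Lemma~\ref{lem:absence}. Neither of these uses an EC
certificate. \qed
\end{proof}

\begin{remark}
In~\cite{BCDJK25}, the inequalities are introduced for MDPs in which every state
can reach an absorbing target and, in the universal case, no EC contains a
non-target state. Theorem~\ref{thm:main} also holds if these properties of the
quotient are read as part of the definitions. Soundness is unaffected, and the
quotient in the completeness proof has both properties. Indeed, every class has
a move: a non-trivial class $D$ has $(D,\emptyset)$, and every pair at a trivial
class is leaving. Moreover, every move leads with positive probability to some
$\bot_I$ or to a class of smaller rank.
\end{remark}

\end{document}
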